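# A COORDINATEWISE VARIATION INEQUALITY FOR NONEXPANSIVE SEMIGROUPS WITH A FIXED POINT IN $\ell^p$, $1<p<\infty$, $p$ NOT EVEN

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $1<p<\infty$, let $C$ be a closed convex subset of real $\ell^p$, and let $\{T(t):t\ge0\}$ be a nonexpansive semigroup on $C$ whose set $F$ of common fixed points is nonempty. Suppose that $p$ is not an even integer, or that $p\ne2$ and $C=\ell^p$. We prove that there are constants $r$ and $K$, depending only on $p$, such that

$$\sum_j\big|\big(T(s_j)x-T(s_{j-1})x\big)_i\big|^r\le K^r d(x,F)^r$$

for every $x\in C$, every coordinate $i$ and all times $s_0<s_1<\cdots$. Moreover,

$$\int_0^\infty\|T(t+h)x-T(t)x\|_\infty^r\,dt\le K^r h\,d(x,F)^r,\qquad h>0.$$

Neither restriction on $p$ can be removed. As an application, the implicit and explicit viscosity schemes with weights $\alpha_n$ and times $t_n$ converge strongly in this setting without uniform asymptotic regularity, provided that $\alpha_n\to0$, $\alpha_n/t_n\to0$ and, for the explicit scheme, $\sum\alpha_n=\infty$.

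**Key Words and Phrases:** Nonexpansive semigroup, $r$-variation, uniform asymptotic regularity, viscosity iterative scheme, weakly sequentially continuous duality mapping.

**2020 Mathematics Subject Classification:** 47H20, 47H09, 47J26, 46B45.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Banach space. A *nonexpansive semigroup* on $C$ is a family of mappings $T(t):C\to C$, $t\ge0$, such that

(1) $T(0)=I$ and $T(s+t)=T(s)T(t)$;

(2) each orbit $t\mapsto T(t)x$ is continuous;

(3) $\|T(t)x-T(t)y\|\le\|x-y\|$ for all $x,y\in C$ and $t\ge0$.

We write $F$ for its set of common fixed points. Given a contraction $f:C\to C$, weights $\alpha_n\in(0,1)$ and times $t_n>0$, one may try to approximate a point of $F$ by the implicit or the explicit viscosity scheme:

$$x_n=\alpha_nf(x_n)+(1-\alpha_n)T(t_n)x_n,\tag{1.1}$$

$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)T(t_n)x_n.\tag{1.2}$$

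For a single mapping and constant $f$, these schemes go back to Browder [5] and Halpern [10] in 1967. The viscosity versions are due to Moudafi [16] and Xu [23]. In 2003, Suzuki [21] treated (1.1) in Hilbert space, with constant $f$, $t_n\to0$ and $\alpha_n/t_n\to0$. Xu [24] carried this result to a class of Banach spaces containing $\ell^p$, and Akiyama and Suzuki [1] found necessary and sufficient conditions on the parameters for a theorem of this kind.

When $t_n\to\infty$, a periodic semigroup can defeat both schemes. Domínguez Benavides, López Acedo and Xu [7], Aleyner and Reich [2], and Song and Xu [20] worked with semigroups that are *uniformly asymptotically regular* (u.a.r.). In 2010, Jung [11] obtained strong convergence in reflexive spaces with a weakly sequentially continuous duality mapping, of which $\ell^p$ is the model. His hypothesis is that, for each bounded $D\subset C$,

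$$\lim_{t\to\infty}\ \sup_{h\ge0}\ \sup_{x\in D}\|T(t+h)x-T(t)x\|=0.\tag{1.3}$$

This is a strong requirement: it says that the semigroup itself converges, uniformly on bounded sets. It is natural to ask how much uniform regularity the geometry of $\ell^p$ supplies when nothing of the kind is assumed.

A non-Euclidean norm is known to restrict oscillation. In 1970, Lyubich [15] showed this for linear contractions in finite dimensions. Sine [19] and Lemmens and van Gaans [13] proved periodicity theorems for nonexpansive mappings, and Duvall and Sontag [8] studied finite-dimensional flows. Glück [9] proved that an eventually norm continuous linear contraction semigroup on real $L^p$, $1<p<\infty$, $p\ne2$, converges strongly. These results give no dimension-free bound on how often an orbit can oscillate. For martingales and linear ergodic averages, such bounds are provided by the variation inequalities of Lépingle [14] and Bourgain [4]; see also Avigad and Rute [3].

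In this paper we prove a variation inequality for the orbits themselves, with no averaging and no linearity. We work under the following hypothesis.

**(H)** *$1<p<\infty$, $C$ is a nonempty closed convex subset of real $\ell^p$, and either $p$ is not an even integer, or $p\neq2$ and $C=\ell^p$.*

Theorem 3.1 shows that if (H) holds and $d(x,F)\le1$, then each coordinate of $T(t)x$ makes at most $(K/\varepsilon)^r$ fluctuations of size $\varepsilon$ on $[0,\infty)$. The constants depend on $p$ alone. The theorem also gives an integral form of uniform asymptotic regularity in the supremum norm. This uniformity holds even though $\ell^p$ contains nearly Euclidean planes, on which orbits can rotate for arbitrarily long. In Theorems 3.4 and 3.5 it takes the place of (1.3).

The proof attaches to each pair of orbits a measure on the circle, in which every coordinate is an atom. An atom cannot move continuously without dissipation. This bounds the number of fluctuations of any one duration. A second argument, based on an almost fixed point and an embedding into Hilbert space, handles all durations together.

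## 2. Preliminaries

Let $1<p<\infty$, $p'=p/(p-1)$ and $\bar p=\max\{2,p\}$. The index set of $\ell^p$ may be $\mathbb N$ or $\{1,\dots,d\}$, and $B$ is the closed unit ball. The subscript $i$ always denotes a coordinate. The duality mapping with gauge $t^{p-1}$ is given by $(Jx)_i=|x_i|^{p-1}\operatorname{sgn}x_i$. It is weakly sequentially continuous, it is uniformly continuous on bounded sets, and

$$\|x+y\|^p\ge\|x\|^p+p\langle y,Jx\rangle.\tag{2.1}$$

If $p\ge2$ and $x,y\in B$, the two sides of (2.1) differ by at most $K\|y\|^2$.

Here and below, $K$, $c$ and $\gamma\le1$ are positive constants that depend only on $p$ and may change from line to line. For $0<\varepsilon\le1/2$, the symbol $\operatorname{poly}(1/\varepsilon)$ stands for $\varepsilon^{-a}$ with some $a$ depending only on $p$. Sums, products and compositions of such bounds are bounds of the same kind.

For a real function $\xi$ on a half-line and $r\ge1$, put

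$$V_r(\xi)=\sup_{s_0<\dots<s_m}\Big(\sum_{j=1}^m|\xi(s_j)-\xi(s_{j-1})|^r\Big)^{1/r}.$$

Let $N_\varepsilon(\xi)$ be the supremum of the numbers of non-overlapping intervals $[s,t]$ with $|\xi(t)-\xi(s)|\ge\varepsilon$. Clearly $N_\varepsilon(\xi)\le(V_r(\xi)/\varepsilon)^r$. Conversely, grouping increments by their dyadic size shows that

$$|\xi|\le K\ \text{ and }\ N_\varepsilon(\xi)\le\operatorname{poly}(1/\varepsilon)\text{ for all }\varepsilon\le\tfrac12\quad\Longrightarrow\quad V_r(\xi)\le K\tag{2.2}$$

for all $r$ above a threshold depending only on $p$.

We need five lemmas. Lemma 2.1 is contained in [22]. Lemma 2.2 is the power-type form of an inequality of Bruck [6]. Lemma 2.3 quantifies the fact behind the Plotkin–Rudin equimeasurability theorem [18]. Lemma 2.4 serves as a quantitative substitute for the stability of $L^p$ in the sense of Krivine and Maurey [12]. Lemma 2.5 is a form of Opial's argument [17].

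**Lemma 2.1.** *For $a,b\in\ell^p$ and $\lambda\in[0,1]$,*

$$\|\lambda a+(1-\lambda)b\|^{\bar p}\le\lambda\|a\|^{\bar p}+(1-\lambda)\|b\|^{\bar p}-c\lambda(1-\lambda)\|a-b\|^{\bar p}.$$

**Lemma 2.2.** *Let $C\subset B$ be convex and let $S:C\to C$ be nonexpansive. For $u,v\in C$ and $\lambda\in[0,1]$,*

$$\|S(\lambda u+(1-\lambda)v)-\lambda Su-(1-\lambda)Sv\|\le K\big(\|u-v\|-\|Su-Sv\|\big)^{1/\bar p}.$$

*Proof.* Let $0<\lambda<1$ and $w=\lambda u+(1-\lambda)v$. The vectors $a=(Sw-Sv)/\lambda$ and $b=(Su-Sw)/(1-\lambda)$ have norm at most $\|u-v\|$. Lemma 2.1 gives

$$c\lambda(1-\lambda)\|a-b\|^{\bar p}\le\|u-v\|^{\bar p}-\|Su-Sv\|^{\bar p}.$$

The norm to be estimated equals $\lambda(1-\lambda)\|a-b\|$, and the assertion follows. $\square$

Let $\mathbb P=\mathbb R/\pi\mathbb Z$. For a function $g$ on $\mathbb P$, put $\|g\|_L=\max\{\sup|g|,\operatorname{Lip}g\}$. For a signed measure $\nu$ on $\mathbb P$, put

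$$\|\nu\|_*=\sup_{\|g\|_L\le1}\int g\,d\nu,\qquad \mathcal C_p\nu(\omega)=\int|\cos(\theta-\omega)|^p\,d\nu(\theta).$$

Given $x,y\in B$, write $(x_i,y_i)=\rho_i(\cos\theta_i,\sin\theta_i)$ with $\rho_i\ge0$, and define

$$\mu_{x,y}=\sum_i\rho_i^p\,\delta_{\theta_i}.$$

This measure on $\mathbb P$ has mass at most $2^p$, and

$$\mathcal C_p\mu_{x,y}(\omega)=\|x\cos\omega+y\sin\omega\|^p.\tag{2.3}$$

We have $\int g\,d\mu_{x,y}=\sum_iG(x_i,y_i)$, where $G(\rho\cos\theta,\rho\sin\theta)=\rho^pg(\theta)$ is the *homogeneous extension* of $g$. Since $|\nabla G|\le K\|g\|_L\rho^{p-1}$, Hölder's inequality gives

$$\|\mu_{x,y}-\mu_{x',y'}\|_*\le K(\|x-x'\|+\|y-y'\|),\qquad x,y,x',y'\in B.\tag{2.4}$$

Let $c_j=c_{-j}=\pi^{-1}\int_{-\pi/2}^{\pi/2}\cos^p\theta\,\cos2j\theta\,d\theta$. Integrating the derivative of $\cos^{p+1}\theta\,\sin(2j+1)\theta$ gives

$$(p+2j+2)c_{j+1}=(p-2j)c_j.$$

Thus $c_j=0$ for $j>p/2$ if $p$ is an even integer. Otherwise no $c_j$ vanishes, and

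$$c(1+|j|)^{-p-1}\le|c_j|\le K(1+|j|)^{-p-1}.\tag{2.5}$$

Below, $\|\cdot\|_1$ refers to normalized Lebesgue measure on $\mathbb P$.

**Lemma 2.3.** *If $p$ is not an even integer and $\nu$ has total variation at most $2^{p+1}$, then $\|\nu\|_*\le K\|\mathcal C_p\nu\|_1^{1/(p+3)}$.*

*Proof.* By Jackson's theorem, a function with $\|g\|_L\le1$ is within $K/n$ of a trigonometric polynomial in $2\theta$ of degree at most $n$. The coefficients of this polynomial are bounded by $K$. The $j$-th Fourier coefficient of $\mathcal C_p\nu$ is $c_j$ times that of $\nu$. Hence (2.5) gives

$$\|\nu\|_*\le K/n+Kn^{p+2}\|\mathcal C_p\nu\|_1.$$

Now minimize over $n$. $\square$

**Lemma 2.4.** *There are a Hilbert space $\mathcal H$, a continuous mapping $\Psi$ from $B$ into its unit ball, and a Lipschitz function $g_0$ on $\mathbb P$ with the following properties.*

(a) *$\langle\Psi x,\Psi y\rangle=\int g_0\,d\mu_{x,y}$ for all $x,y\in B$.*

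(b) *If $\|g\|_L\le1$, $y\in B$ and $0<\varepsilon\le1/2$, there is $w\in\mathcal H$ with $\|w\|\le\operatorname{poly}(1/\varepsilon)$ such that*

$$\Big|\int g\,d\mu_{x,y}-g(0)\|x\|^p-g(\tfrac\pi2)\|y\|^p-\langle\Psi x,w\rangle\Big|\le\frac\varepsilon8\quad\text{for all }x\in B.$$

*Proof.* Let $\mathcal H$ be the Hilbert sum, over the index set, of copies of $L^2(\mathbb R,p|s|^{p-1}ds)$. Let $(\Psi x)_i$ be the indicator of the interval with ends $0$ and $x_i$. Then $\|\Psi x\|^2=\|x\|^p$. Part (a) holds with $g_0=\min\{\cos,\sin\}^p$ on $[0,\pi/2]$ and $g_0=0$ on $[\pi/2,\pi]$. Continuity follows from (a) and (2.4).

For (b), the function $\tilde g=g-g(0)|\cos|^p-g(\pi/2)|\sin|^p$ is $K$-Lipschitz and vanishes at $0$ and $\pi/2$. Replace it by

$$\operatorname{sgn}(\tilde g)\,\big(|\tilde g|-2^{-p-3}\varepsilon\big)_+ .$$

This changes its integral against $\mu_{x,y}$ by at most $\varepsilon/8$. The homogeneous extension $G(s,b)$ of the new function vanishes unless $\min\{|s|,|b|\}\ge c\varepsilon(s^2+b^2)^{1/2}$. Put

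$$w_i(s)=\frac{\operatorname{sgn}(s)\,\partial_sG(s,y_i)}{p|s|^{p-1}}.$$

Then $\langle(\Psi x)_i,w_i\rangle=G(x_i,y_i)$. Also $|w_i|\le K\varepsilon^{1-p}$, and $w_i(s)=0$ for $|s|>|y_i|/(c\varepsilon)$. Therefore $\|w\|^2\le K\varepsilon^{2-3p}$. $\square$

**Lemma 2.5.** *Let $\{T(t)\}$ be a nonexpansive semigroup on a closed convex set $C\subset\ell^p$. If $z_n\in C$ and $T(s)z_n\rightharpoonup w$ for every $s\ge0$, then $w\in F$.*

*Proof.* We have $w\in C$. Recall that $v_n\rightharpoonup w$ in $\ell^p$ implies

$$\|v_n-v\|^p-\|v_n-w\|^p\to\|v-w\|^p\quad\text{for every }v.$$

Put $R(s)=\limsup_n\|T(s)z_n-w\|^p$. Then

$$R(s+h)+\|T(h)w-w\|^p=\limsup_n\|T(s+h)z_n-T(h)w\|^p\le R(s).$$

Summing over $s=0,h,2h,\dots$ gives $T(h)w=w$. $\square$

## 3. Main results

We begin with the variation inequality.

**Theorem 3.1.** *For each $p\in(1,\infty)\setminus\{2\}$ there are finite constants $r\ge1$ and $K$ with the following property. Assume* (H), *and let $\{T(t):t\ge0\}$ be a nonexpansive semigroup on $C$ with $F\ne\emptyset$. Then, for every $x\in C$, every index $i$ and every $h>0$,*

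$$V_r\big((T(\cdot)x)_i\big)\le K\,d(x,F),\tag{3.1}$$

$$\int_0^\infty\|T(t+h)x-T(t)x\|_\infty^r\,dt\le K^rh\,d(x,F)^r.\tag{3.2}$$

*Proof.* It suffices to prove the estimates for $x\notin F$, with $\|x-z\|$ in place of $d(x,F)$ for an arbitrary $z\in F$. Translate $z$ to the origin, rescale so that $\|x\|=1$, and restrict the semigroup to the invariant set $C\cap B$. We may thus assume that

$$0\in F,\qquad C\subset B,\qquad C=B\ \text{ if $p$ is an even integer}.$$

By an *orbit* we mean any curve $t\mapsto T(t-t_0)v$, $t\ge t_0$, with $v\in C$. For a pair of orbits $x(\cdot),y(\cdot)$, write $\mu_t=\mu_{x(t),y(t)}$. Throughout, $0<\varepsilon\le1/2$. The proof has seven steps.

**Step 1.** *There is a function $g$, depending only on $p$ and $\varepsilon$, with $\|g\|_L\le\operatorname{poly}(1/\varepsilon)$, such that every pair of orbits satisfies*

$$\|\mu_s-\mu_t\|_*\le\varepsilon+\int g\,d\mu_s-\int g\,d\mu_t,\qquad s\le t.\tag{3.3}$$

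In this step write $S=T(t-s)$, $x=x(s)$, $y=y(s)$, $x'=Sx$, $y'=Sy$ and $\nu=\mu_s-\mu_t$. With $g_1=|\cos|^p+|\sin|^p+|\cos-\sin|^p$, put

$$\Delta:=\int g_1\,d\nu=(\|x\|^p-\|x'\|^p)+(\|y\|^p-\|y'\|^p)+(\|x-y\|^p-\|x'-y'\|^p).$$

The three terms are nonnegative and $\Delta\le K$. So $S$ shortens each side of the triangle $0,x,y$ by at most $\Delta^{1/p}$. By Lemma 2.2,

$$\|S(\alpha x+\beta y)-(\alpha x'+\beta y')\|\le K\Delta^\gamma\tag{3.4}$$

whenever $(\alpha,\beta)$ lies on the boundary of the triangle with vertices $(0,0),(1,0),(0,1)$.

We claim that there are a number $Q\ge0$ and a Lipschitz function $g_2$, the latter depending only on $p$, such that

$$\|\nu\|_*\le KQ^\gamma,\qquad Q\le\int g_2\,d\nu+K\Delta^\gamma.\tag{3.5}$$

*Suppose first that $p$ is not even.* For $|\alpha|,|\beta|\le1$ we have

$$\|\alpha x'+\beta y'\|\le\|\alpha x+\beta y\|+K\Delta^\gamma.$$

Indeed, if $\alpha\beta\le0$, use (3.4) and nonexpansiveness at the points $|\alpha|x$ and $|\beta|y$. If $\alpha\beta>0$, use the points $(\alpha x+\beta y)/(\alpha+\beta)$ and $0$.

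By (2.3), it follows that $\mathcal C_p\nu\ge-K\Delta^\gamma$. The mean of $\mathcal C_p\nu$ is $c_0\nu(\mathbb P)$. By Lemma 2.3, (3.5) holds with $Q=\|\mathcal C_p\nu\|_1$ and $g_2=c_0$.

*Suppose next that $p\ge4$ is even,* so that $C=B$. We pass to the dual space. Put $z=(x+y)/3$ and $z'=(x'+y')/3$. Let $(w,w')$ be any of the four pairs $\pm(x,x')/3$, $\pm(y,y')/3$. By (3.4),

$$\|S(z+w)-(z'+w')\|\le K\Delta^\gamma.$$

Thus $S$ shortens the segment with ends $z\pm w$ by at most $K\Delta^\gamma$, and Lemma 2.2 yields $\|Sz-z'\|\le K\Delta^\gamma$.

Let $\|v\|\le1$ and $0<\lambda\le1/3$. Then $z+\lambda v\in C$, and $S(z+\lambda v)=Sz+\lambda v'$ with $\|v'\|\le1$. For each of the four pairs,

$$\|w'-\lambda v'\|\le\|w-\lambda v\|+K\Delta^\gamma.$$

Take $p$-th powers and use (2.1) together with the remark following it. We obtain

$$\langle v,Jw\rangle-\langle v',Jw'\rangle\le K(\lambda+\Delta^\gamma/\lambda).$$

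The vector $v'$ is the same for all four pairs. Combining these inequalities, taking the supremum over $v$ and minimizing over $\lambda$, we get

$$\|\alpha Jx+\beta Jy\|_{p'}\le\|\alpha Jx'+\beta Jy'\|_{p'}+K\Delta^\gamma,\qquad|\alpha|,|\beta|\le1.$$

Let $\nu'=\mu_{Jx,Jy}-\mu_{Jx',Jy'}$, formed with the exponent $p'$, and let $Q=\|\mathcal C_{p'}\nu'\|_1$. We have shown that $\mathcal C_{p'}\nu'\le K\Delta^\gamma$. The mean of $\mathcal C_{p'}\nu'$ is a fixed multiple of

$$\nu'(\mathbb P)=\int(\cos^{2p-2}+\sin^{2p-2})^{p'/2}\,d\nu .$$

This gives the second inequality in (3.5).

For the first, let $\|g\|_L\le1$, and let $G$ be the homogeneous extension of $g$. The function $G(a^{1/(p-1)},b^{1/(p-1)})$ is even and $p'$-homogeneous. Its restriction $\hat g$ to the unit circle is Hölder continuous with exponent $1/(p-1)$ and constant $K$, and $\int g\,d\nu=\int\hat g\,d\nu'$. Smoothing $\hat g$ at a scale $\eta\le1$ gives

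$$\|\nu\|_*\le K\eta^{1/(p-1)}+K\|\nu'\|_*/\eta .$$

Hence $\|\nu\|_*\le K\|\nu'\|_*^\gamma$. Since $1<p'<2$, Lemma 2.3 applies to $\nu'$, and (3.5) follows.

Finally, choose $A,A'\le\operatorname{poly}(1/\varepsilon)$ so that $Ku^\gamma\le\varepsilon/2+Au$ and $AKu^\gamma\le\varepsilon/2+A'u$ for all $u\ge0$. Then (3.5) gives (3.3) with $g=Ag_2+A'g_1$.

**Step 2.** Call $[u,v]$ an *$\varepsilon$-turn* of a pair of orbits if, for some index $i$,

$$|x_i(t)|\ge\varepsilon\ \text{ on }[u,v],\qquad\left|\frac{|y_i(u)|}{|x_i(u)|}-\frac{|y_i(v)|}{|x_i(v)|}\right|\ge\varepsilon .$$

*For every pair of orbits, the following hold.*

(a) *There are at most $\operatorname{poly}(1/\varepsilon)$ non-overlapping intervals $[s,t]$ with $\|\mu_s-\mu_t\|_*\ge\varepsilon$.*

(b) *Every $\varepsilon$-turn $[u,v]$ contains a time $t$ with $\|\mu_u-\mu_t\|_*\ge c\varepsilon^{2p+3}$.*

(c) *There are at most $\operatorname{poly}(1/\varepsilon)$ non-overlapping $\varepsilon$-turns.*

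For (a), apply Step 1 with $\varepsilon/3$. The function $\int g\,d\mu_t$ is bounded in absolute value by $\operatorname{poly}(1/\varepsilon)$. It falls by at least $2\varepsilon/3$ across each of the intervals, and rises by at most $\varepsilon/3$ across each gap. This bounds their number.

For (b), the angle $\theta(t)=\arctan(y_i(t)/x_i(t))$ is continuous on $[u,v]$, and $\mu_t$ has mass at least $\varepsilon^p$ at $\theta(t)$. Since $|y_i/x_i|\le1/\varepsilon$, this angle sweeps an arc of length $\varepsilon^3/2$. Divide the arc into $m=\lceil2^{p+1}\varepsilon^{-p}\rceil$ equal open arcs, of half-length $b=\varepsilon^3/(4m)$. One of them has $\mu_u$-measure at most $\varepsilon^p/2$. Choose $t$ so that $\theta(t)$ is its midpoint. The test function $(b-\operatorname{dist}(\cdot,\theta(t)))_+$ shows that $\|\mu_t-\mu_u\|_*\ge b\varepsilon^p/2$.

Part (c) follows from (a) and (b).

**Step 3.** From now on $x(t)=T(t)x$, $t\ge0$. Call a compact interval $I$ an *$\varepsilon$-passage* for the index $i$ if $|x_i|\ge\varepsilon$ on $I$ and the values of $|x_i|$ at the two ends of $I$ differ by at least $\varepsilon$.

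*For every $\tau>0$, there are at most $\operatorname{poly}(1/\varepsilon)$ non-overlapping $\varepsilon$-passages with lengths in $(\tau/2,\tau]$, even if their indices differ.*

Put $m=\lceil2\varepsilon^{-2}\rceil$. Discard the passages that meet $[0,m\tau)$; there are at most $2m+1$ of them. Let $I$ be a remaining passage and put $\xi=|x_i|$. Name the ends $u,v$ of $I$ so that $\xi(v)\ge\xi(u)+\varepsilon$. Then $\xi(v)\ge(1+\varepsilon)\xi(u)$.

Put $h=v-u$, which may be negative, and let $A_j$ be the mean of $\xi$ over $I+jh$, $0\le j\le m$. Since $A_0\ge\varepsilon$ and $A_m\le1$, there is a least $j<m$ with $A_{j+1}\le A_j+\varepsilon^2/2$. For this $j$ we have $A_j\ge\varepsilon$, and so

$$\frac{A_j}{\xi(u)}-\frac{A_{j+1}}{\xi(v)}\ge\frac{(1+\varepsilon)A_j-A_{j+1}}{\xi(v)}\ge\frac{\varepsilon^2}2 .$$

The left side is the mean of

$$D(s)=\frac{\xi(u+s)}{\xi(u)}-\frac{\xi(v+s)}{\xi(v)}$$

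over the interval $I+jh-u\subset[-m\tau,m\tau]$. As $D\le1/\varepsilon$, the set of $s\in[-m\tau,m\tau]$ with $D(s)\ge\varepsilon^2/4$ has measure at least $\tau\varepsilon^3/8$.

For each such $s$, the interval $I$ is an $(\varepsilon^2/4)$-turn of the pair of orbits $x(t),x(t+s)$, $t\ge m\tau$. Apply Step 2(c) and integrate over $s$. If $N$ passages remain, then

$$N\tau\varepsilon^3/8\le2m\tau\operatorname{poly}(1/\varepsilon),$$

as required.

**Step 4.** *Inequality* (3.2) *holds for all sufficiently large $r$.*

We first observe:

$(*)$ If $|x_i(t)-x_i(s)|\ge4\varepsilon$, then $[s,t]$ contains an $\varepsilon$-passage for $i$ that has $s$ or $t$ as an end.

Indeed, if $|x_i|\ge\varepsilon$ on $[s,t]$, then $[s,t]$ itself is a passage. Otherwise, start at an end where $|x_i|\ge2\varepsilon$ and stop at the nearest time in $[s,t]$ where $|x_i|=\varepsilon$.

Let $Z$ be the union of all $\varepsilon$-passages of length at most $h$. For each $\tau=2^{-j}h$, $j\ge0$, choose a maximal non-overlapping family of passages with lengths in $(\tau/2,\tau]$. The closed $\tau$-neighbourhoods of its members cover all passages of those lengths. By Step 3 and summation over $j$, the outer measure of $Z$ is at most $h\operatorname{poly}(1/\varepsilon)$.

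By $(*)$, the set of $t$ with $\|x(t+h)-x(t)\|_\infty>4\varepsilon$ lies in $Z\cup(Z-h)$. Integrating this distribution estimate proves (3.2).

**Step 5.** *For $0<\delta\le\varepsilon$ there is an integer $l\le\operatorname{poly}(1/\delta)$ with the following property. If $H>0$ and $|x_i|\ge\varepsilon$ on an interval of length $2^lH$, then some $y\in C$ satisfies*

$$|y_i|\ge\varepsilon/2,\qquad\|T(s)y-y\|\le\delta\quad(0\le s\le H).\tag{3.6}$$

Suppose that no such $y$ exists. We treat the case $x_i\ge\varepsilon$; the other sign is the same. Let $z(t)=T(t)z$ be an orbit with $z_i(t)\ge\beta\ge\varepsilon/2$ on $[0,L]$, where $L\ge2H$.

Since $z(L/2)$ fails (3.6), there is $s\le H$ for which the nonincreasing function $\|z(t+s)-z(t)\|$ exceeds $\delta$ on $[0,L/2]$. Divide $[0,L/2]$ into $n$ equal intervals. On one of them, with left end $u$, this function falls by at most $2/n$. Put $z'=(z(u)+z(u+s))/2$. Lemmas 2.1 and 2.2 give

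$$\|z'\|^{\bar p}\le\|z\|^{\bar p}-c\delta^{\bar p},\qquad(T(t)z')_i\ge\beta-Kn^{-1/\bar p}\quad\Big(0\le t\le\frac L{2n}\Big).$$

Choose integers $m,n\le\operatorname{poly}(1/\delta)$ with $mc\delta^{\bar p}>1$ and $mKn^{-1/\bar p}\le\delta/2$. Put $l=\lceil m\log_2(2n)\rceil$. Starting with $\beta=\varepsilon$ and $L=2^lH$, we can pass from $z$ to $z'$ a total of $m$ times. This makes $\|z\|^{\bar p}$ negative, a contradiction.

**Step 6.** *There is a positive integer $n\le\operatorname{poly}(1/\varepsilon)$ with the following property. Let $y\in B$, $\|g\|_L\le1$, $\tau>0$ and $\varphi(t)=\int g\,d\mu_{x(t),y}$. Call a time $u\ge2^n\tau$ a drop if*

$$\varphi(u-s)-\varphi(u+s)\ge\varepsilon\quad\text{for all }s\in[\tau,2^n\tau].$$

*Then any set of drops at mutual distances at least $2^{n+1}\tau$ has at most $\operatorname{poly}(1/\varepsilon)$ elements.*

Take $w$ from Lemma 2.4(b), and let $W=\operatorname{poly}(1/\varepsilon)$ be the bound for $\|w\|$ given there. Put

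$$\kappa=\Big(\frac{\varepsilon}{8W}\Big)^2,\qquad j_0=\lceil\log_2(2^{p+4}/\varepsilon)\rceil,\qquad n=j_0+\lceil2/\kappa\rceil+1.$$

With $h_j=2^j\tau$, define

$$M_j(t)=\frac1{h_j}\int_0^{h_j}\Psi x(t+s)\,ds,\qquad e_j(t)=\|M_j(t)\|^2\in[0,1].$$

The function $e_j$ is an average of the functions $t\mapsto\langle\Psi x(t+s),\Psi x(t+s')\rangle$. By Lemma 2.4(a), Step 2(a) and (2.2), each of these has $V_{r_0}\le K$, for some $r_0$ depending only on $p$. Hence $V_{r_0}(e_j)\le K$ by Minkowski's inequality.

Let $u$ be a drop. We claim that on $[u-2^n\tau,u+2^n\tau]$, either $\|x(t)\|^p$ falls by more than $\varepsilon/4$, or one of $e_0,\dots,e_n$ oscillates by more than $\kappa/4$.

Suppose not, and let $j_0\le j<n$. Since $|\varphi|\le2^p$, the mean of $\varphi$ over $[u-h_j,u]$ exceeds its mean over $[u,u+h_j]$ by at least

$$\varepsilon-2^{-j}(\varepsilon+2^{p+1})\ge3\varepsilon/4.$$

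Lemma 2.4(b) then gives $W\|M_j(u-h_j)-M_j(u)\|\ge\varepsilon/4$. By the parallelogram law,

$$\tfrac12\big(e_j(u-h_j)+e_j(u)\big)-e_{j+1}(u-h_j)=\tfrac14\|M_j(u-h_j)-M_j(u)\|^2\ge\kappa .$$

Therefore $e_j(u)-e_{j+1}(u)\ge\kappa/2$. Summing over $j_0\le j<n$ gives $e_{j_0}(u)>1$, which is impossible. This proves the claim.

The intervals around the given drops do not overlap. Their number is therefore at most $4/\varepsilon+(n+1)(4K/\kappa)^{r_0}$.

**Step 7.** *For a fixed index $i$, there are at most $\operatorname{poly}(1/\varepsilon)$ non-overlapping $\varepsilon$-passages.*

We choose the parameters in the following order.

- By Step 2(b), choose $\zeta\le1/2$ so that every $(\varepsilon^2/4)$-turn $[u,v]$ contains a time $t$ with $\|\mu_u-\mu_t\|_*\ge6\zeta$.
- Take $g$ from Step 1 with $\zeta$ in place of $\varepsilon$, and put $A=\max\{1,\|g\|_L\}$.
- Take $n$ from Step 6 with $\zeta/A$ in place of $\varepsilon$.
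- By (2.4), choose $\delta\le\varepsilon^3/8$ so that $|\int g\,d\mu_{z,y}-\int g\,d\mu_{z,y'}|\le\zeta$ whenever $z,y,y'\in B$ and $\|y-y'\|\le\delta$.
- Take $l$ from Step 5 for this $\delta$.

The numbers $1/\zeta$, $A$, $n$, $1/\delta$ and $l$ can all be taken to be at most $\operatorname{poly}(1/\varepsilon)$.

Consider a finite non-overlapping family of passages for $i$, and let $L$ be the greatest length in it. Put $H=2^{-l}L$ and $\tau=2^{-n-1}H$. By Step 3, at most $(l+n+1)\operatorname{poly}(1/\varepsilon)$ passages are longer than $\tau$. Call the others *short*, and let $U$ be the set of their left ends. Step 5, applied to the longest passage, provides $y\in C$ satisfying (3.6).

On any interval $[b,b+H]$ with $b\ge0$, the orbit $y(t)=T(t-b)y$ stays within $\delta$ of $y$. For a passage $[u,v]$ of our family inside this interval,

$$\left|\frac{|y_i(u)|}{|x_i(u)|}-\frac{|y_i(v)|}{|x_i(v)|}\right|\ge\frac{\varepsilon^2}2-\frac{2\delta}\varepsilon\ge\frac{\varepsilon^2}4 .$$

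So the passage is an $(\varepsilon^2/4)$-turn of the pair $x(\cdot),y(\cdot)$. Since $\tau\le H/2$, Step 2(c) shows that

$$\text{each interval of length }H/2\text{ contains at most }\operatorname{poly}(1/\varepsilon)\text{ points of }U.\tag{3.7}$$

Now let $[u,v]$ be short with $u\ge H/2$, and take $b=u-H/2$. Put

$$\Lambda(t)=\int g\,d\mu_{x(t),y(t)},\qquad\varphi(t)=\int g\,d\mu_{x(t),y}.$$

By (3.3) and the choice of $\zeta$, we have $\Lambda(u)-\Lambda(t)\ge5\zeta$ for some $t\in[u,u+\tau]$. Also by (3.3), $\Lambda$ rises by at most $\zeta$ across any interval. Hence

$$\Lambda(u-s)-\Lambda(u+s)\ge3\zeta\qquad(\tau\le s\le H/2=2^n\tau).$$

As $|\Lambda-\varphi|\le\zeta$ on $[b,b+H]$, we get $\varphi(u-s)-\varphi(u+s)\ge\zeta$ for these $s$. Thus $u$ is a drop for $g/A$, with $\zeta/A$ in place of $\varepsilon$.

The function $\varphi$ is the same for all $u$. By Step 6, a maximal $H$-separated subset of $U\cap[H/2,\infty)$ has at most $\operatorname{poly}(1/\varepsilon)$ elements. Together with (3.7), this gives $|U|\le\operatorname{poly}(1/\varepsilon)$ and completes Step 7.

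By $(*)$ and Step 7, $N_{4\varepsilon}(x_i)\le\operatorname{poly}(1/\varepsilon)$. Now (2.2) gives (3.1) for all sufficiently large $r$. $\square$

**Corollary 3.2.** *Under the hypotheses of Theorem 3.1, the following hold.*

(a) *Every orbit converges weakly to a point of $F$.*

(b) *If $\phi\in\ell^{p'}$, $\varepsilon>0$ and $d(x,F)\le1$, then $N_\varepsilon(\langle T(\cdot)x,\phi\rangle)$ has a bound depending only on $p$, $\phi$ and $\varepsilon$.*

(c) *If the index set is $\{1,\dots,d\}$, then for all $t,h>0$,*

$$\|T(t+h)x-T(t)x\|\le Kd^{1/p}(h/t)^{1/r}\,d(x,F).$$

*Proof.* By (3.1) every coordinate converges, and the orbit is bounded. The weak limit lies in $F$ by Lemma 2.5, which proves (a). For (b), split $\phi$ into a finitely supported part and a part of norm at most $\varepsilon/4$. Part (c) follows from (3.2), because its left side is nonincreasing in $t$ and $\|\cdot\|\le d^{1/p}\|\cdot\|_\infty$. $\square$

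**Remark 3.3.** (1) *Hypothesis* (H) *cannot be relaxed in $p$.* For $z\in\mathbb C$ and $d\ge2$, let $Uz\in\ell^p$ have the coordinates $d^{-1/p}\operatorname{Re}(ze^{-\mathrm i\pi j/d})$, $1\le j\le d$, followed by zeros. Then

$$\|Uz\|^p=|z|^pv(\arg z),\qquad v(\theta)=\sum_{m\in\mathbb Z}c_{md}\,e^{2\mathrm imd\theta}.$$

Put $\beta=\sup|v'|/(pv)$. The formula $T(t)Uz=U(e^{(\mathrm i-\beta)t}z)$ defines a linear nonexpansive semigroup on the plane $C=U(\mathbb C)$, with $F=\{0\}$. The orbit of $x=U1\in B$ has the coordinate $-d^{-1/p}e^{-\beta t}\cos t$.

If $p$ is even and $d>p/2$, then $\beta=0$, and both (3.1) and (3.2) fail. For $p=2$ they fail even on the whole space, by rotating two coordinates.

(2) *Polynomial growth is unavoidable.* If $p$ is not even, (2.5) gives $\beta\le Kd^{-p}$ for large $d$. The coordinate in (1) then makes at least $cd^p$ fluctuations of size $cd^{-1/p}$. Thus every admissible exponent in Theorem 3.1 satisfies $r\ge p^2$. Our proof gives a much larger exponent, and we have not determined the best one. The proof does not cover $p=1$.

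(3) *The theorem has content for Markov chains.* Let $p_{jk}(t)$ be a standard transition function on a countable set. Fix $j$ and $\lambda>0$, and put $m_k=\int_0^\infty e^{-\lambda t}p_{jk}(t)\,dt$. Then $\sum_km_kp_{kl}(t)\le e^{\lambda t}m_l$. By Jensen's inequality, the transition operators multiplied by $e^{-\lambda t/3}$ form a contraction semigroup on the weighted space $\ell^3(m)$. Apply (3.1) to the indicator of $j$ and let $\lambda\to0$. We obtain $V_r(p_{jj})\le K$, with absolute constants $r$ and $K$.

We now apply Theorem 3.1 to the implicit scheme. Once the weak cluster points have been located in $F$, the argument is the usual one, as in [11].

**Theorem 3.4.** *Assume* (H). *Let $\{T(t):t\ge0\}$ be a nonexpansive semigroup on $C$ with $F\ne\emptyset$, and let $f:C\to C$ be a contraction with constant $k<1$. Suppose that $\alpha_n\in(0,1)$, $t_n>0$, $\alpha_n\to0$ and $\alpha_n/t_n\to0$. Then the sequence defined by* (1.1) *converges strongly to the unique $\bar q\in F$ satisfying*

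$$\langle(I-f)\bar q,J(\bar q-z)\rangle\le0,\qquad z\in F.\tag{3.8}$$

*Proof.* Let $z\in F$. The vector $x_n-f(x_n)$ is a negative multiple of $x_n-T(t_n)x_n$, and $T(t_n)$ is nonexpansive and fixes $z$. Therefore

$$\langle(I-f)x_n,J(x_n-z)\rangle\le0,\tag{3.9}$$

and consequently

$$(1-k)\|x_n-z\|^p\le\langle f(z)-z,J(x_n-z)\rangle.\tag{3.10}$$

So $\{x_n\}$ is bounded. Choose $M$ such that $d(x_n,F)\le M$ and $\|T(t_n)x_n-x_n\|\le M\alpha_n$ for all $n$. Then

$$\|T(s+jt_n)x_n-T(s)x_n\|\le jM\alpha_n\qquad(s\ge0,\ j=0,1,\dots).\tag{3.11}$$

Fix $m\ge1$, an index $i$ and $s\in[0,t_n]$. By (3.1), the $i$-th coordinate of the orbit of $x_n$ changes by at most $KMm^{-1/r}$ across one of the intervals $[jt_n,jt_n+s]$, $0\le j<m$. Use (3.11) to move this interval back to $[0,s]$, and use it again to reduce an arbitrary $s$ modulo $t_n$. This gives

$$\|T(s)x_n-x_n\|_\infty\le KMm^{-1/r}+2mM\alpha_n+sM\alpha_n/t_n,\qquad s\ge0.$$

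Letting $n\to\infty$ and then $m\to\infty$, we see that $T(s)x_n-x_n\rightharpoonup0$ for every $s$. By Lemma 2.5, every weak cluster point $w$ of $\{x_n\}$ belongs to $F$.

By (3.10) with $z=w$ and the weak continuity of $J$, the corresponding subsequence converges strongly. By (3.9), $w$ solves (3.8). If $w$ and $w'$ both solve (3.8), adding the two inequalities gives $(1-k)\|w-w'\|^p\le0$. So the solution is unique, and the whole sequence converges to it. $\square$

The explicit scheme keeps changing from one orbit to another. Here we use the fact that (3.1) is uniform in the initial point.

**Theorem 3.5.** *In addition to the hypotheses of Theorem 3.4, suppose that $\sum_n\alpha_n=\infty$. Then, for every $x_0\in C$, the sequence defined by* (1.2) *converges strongly to the solution $\bar q$ of* (3.8).

*Proof.* Choose $M>0$ with $M\ge\|x_0-\bar q\|$ and $M\ge\|f(\bar q)-\bar q\|/(1-k)$. The convex set $D=\{z\in C:\|z-\bar q\|\le M\}$ is invariant under $f$ and under the semigroup, so it contains every $x_n$. Put

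$$\psi(z)=\langle f(\bar q)-\bar q,J(z-\bar q)\rangle,\qquad a_n=\|x_n-\bar q\|^p.$$

Then $\psi\le0$ on $F$. As in [11], inequality (2.1) gives

$$a_{n+1}\le(1-(1-k)\alpha_n)a_n+p\alpha_n\psi(x_{n+1}).\tag{3.12}$$

Fix $\varepsilon>0$.

**Step 1.** *There are $m$ and $l$ such that, for every $z\in D$, the set $Z=\{t\ge0:\psi(T(t)z)>\varepsilon\}$ is covered by $m$ intervals of length $2l$.*

There is an integer $l$ such that $\psi(v)\le\varepsilon$ whenever $v\in D$ and

$$|(T(s)v-v)_i|\le1/l\qquad(i\le l,\ 0\le s\le l).$$

Otherwise a sequence of counterexamples would have a weak cluster point $w$ with $\psi(w)\ge\varepsilon$, while $w\in F$ by Lemma 2.5.

Thus, for each $t\in Z$, one of the first $l$ coordinates of the orbit of $z$ fluctuates by more than $1/l$ in $[t,t+l]$. By (3.1), an $l$-separated subset of $Z$ has at most $m=\lceil l(KMl)^r\rceil$ elements. A maximal such subset gives the cover.

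**Step 2.** *We estimate $\limsup a_n$.*

Choose $\beta\in(0,1]$ so that $|\psi(z)-\psi(z')|\le\varepsilon$ whenever $z,z'\in D$ and $\|z-z'\|\le4M\beta$. Divide all large indices into consecutive blocks $[n_j,n_{j+1})$, on each of which $\beta\le\sum\alpha_n\le2\beta$.

For $n$ in the $j$-th block, put $u_n=t_{n_j}+\dots+t_n$. Since $\|x_{n+1}-T(t_n)x_n\|\le2M\alpha_n$, we have

$$\|x_{n+1}-T(u_n)x_{n_j}\|\le4M\beta .$$

By Step 1, $\psi(x_{n+1})\le2\varepsilon$ unless $u_n$ lies in one of $m$ intervals of length $2l$. The sum of $\alpha_n$ over these exceptional indices is at most

$$m\sup_{n\ge n_j}\alpha_n+2ml\sup_{n\ge n_j}\frac{\alpha_n}{t_n},$$

which tends to $0$ as $j\to\infty$. Since $\psi$ is bounded on $D$, the sum of $\alpha_n\max\{\psi(x_{n+1}),0\}$ over the $j$-th block is at most $5\varepsilon\beta$ for large $j$. By (3.12),

$$a_{n_{j+1}}\le e^{-(1-k)\beta}a_{n_j}+5p\varepsilon\beta,\qquad a_n\le a_{n_j}+5p\varepsilon\beta\quad(n_j\le n\le n_{j+1}).$$

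As $1-e^{-(1-k)\beta}\ge(1-k)\beta/2$, it follows that $\limsup a_n\le15p\varepsilon/(1-k)$. Since $\varepsilon$ is arbitrary, $x_n\to\bar q$. $\square$

**Remark 3.6.** (1) The condition $\alpha_n/t_n\to0$ is automatic when $t_n\to\infty$. Hence, under (H), Theorems 3.1 and 3.3 of Jung [11] remain true with the u.a.r. hypothesis deleted. Under (H), Theorem 3.4 also removes the requirement $t_n\to0$ from Xu's version [24] of Suzuki's theorem.

(2) For even $p$, the u.a.r. hypothesis cannot be deleted on general convex sets. In the example of Remark 3.3(1) with $\beta=0$, take $t_n=2\pi(n+1)$, $f\equiv x$ and $x_0=x$. Both schemes then stay at the point $x\notin F$.
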